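\documentclass{amsart}
\usepackage{amsmath,amssymb,array}
\usepackage{algorithm}
\usepackage{algorithmic}
\title[Hereditary Constraints on Clusters]{Correlation Clustering with Arbitrary Hereditary Constraints on the Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\renewcommand{\subset}{\subseteq}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\newcommand{\st}{\colon\,}
\newcommand{\cee}{\mathcal{C}}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\eff}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\caze}[2]{\textbf{Case {#1}:} \textit{#2}}
\newcommand{\sizeof}[1]{\left\lvert{#1}\right\rvert}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
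\begin{document}
\begin{abstract}
  We study correlation clustering when every cluster must belong to a
  given downward-closed family of sets or, more generally, pays a
  superadditive penalty. Negative weights may be arbitrarily large.
  Suppose that a \emph{single} set can be made feasible by deleting
  vertices whose weight is within a factor $\alpha$ of the minimum.
  Using such a procedure as a black box, we approximate the whole
  clustering problem within $\max\{\alpha,13/6\}+\eps$, and its
  cluster-deletion form within $\max\{\alpha,2\}+\eps$. A converse
  reduction shows that the factor $\alpha$ is necessary. Thus, from
  $13/6$ upward, constrained clustering and vertex deletion have the
  same approximation threshold. For cluster deletion the ratio is
  optimal for every $\alpha$, assuming the Unique Games Conjecture.
\end{abstract}
\maketitle

\section{Introduction}
Correlation clustering, due to Bansal, Blum, and Chawla~\cite{BBC},
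asks for a partition of a set $V$ that conflicts as little as possible
with a collection of pairwise judgments. In the weighted model of
Ailon, Charikar, and Newman~\cite{ACN}, a pair $e$ costs $w^+_e$ when
it is separated and $w^-_e$ when it is not. For unrestricted weights
the problem is equivalent to minimum multicut, and has an
$O(\log \sizeof{V})$-approximation~\cite{CGW,DEFI}. In the
\emph{unweighted} case, where each pair has weights $(1,0)$ or $(0,1)$,
rounding the metric linear program gives ratios $4$~\cite{CGW},
$2.5$~\cite{ACN}, and $2.06$~\cite{CMSY}. The stronger cluster LP has
led to $1.485+\eps$~\cite{clusterLP} and $1.3865+\eps$~\cite{GS}, and
a recent preprint goes below $4/3$~\cite{beyond}.

Puleo and Milenkovic~\cite{PM} pointed out that in applications not
every set is acceptable as a cluster. They studied an upper bound on
the cluster sizes, either strict or enforced by penalties, for weights
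satisfying
\begin{equation}\label{eq:weights}
  w^+_e \leq 1 \quad\text{and}\quad w^+_e + w^-_e \geq 1 .
\end{equation}
For a strict bound they obtained ratio $6$ when $w^-_e \leq 1$, and
about $6.275$ when $w^-_e$ is unbounded. They suggested that it might
be better to leave the constraint out of the linear program and to
enforce it only while rounding. They also asked whether large positive
weights can be handled as well as large negative ones.

Constraints have mostly been treated one at a time. For unweighted
instances with a common size bound, Ma, Chen, Chen, Lin, Ma, and
Wang~\cite{Ma} recently reached $356/203+\eps$. For size bounds that
depend on the vertex, they report a $4$-approximation of Ji et al.\
that may exceed the bounds by a factor of $2$. For unweighted instances
with cannot-link and must-link pairs, the ratio $3$ of van Zuylen and
Williamson~\cite{VZW} was improved to below $16/7$ by Azizeddin,
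Kipouridis, and Varma~\cite{AKV}, and to $2+\eps$ by Cao and
Xu~\cite{CX2}. In \emph{cluster deletion}, each pair has weights
$(1,0)$ or $(0,\infty)$. This problem has a
$2$-approximation~\cite{VGW}, which is optimal under the Unique Games
Conjecture~\cite{Adriaens,AKV,CX1}.

Size bounds, cannot-link pairs, and the clique condition of cluster
deletion are all \emph{hereditary}: subsets of acceptable clusters are
acceptable. So are budgets, quotas on the number of members of each
type, and conflicts among three or more objects. It is natural to ask
how well the problem can be approximated under a given hereditary
constraint. There is one evident obstacle. Even when the data consist
of a single perfect cluster, we must decide which vertices to remove
in order to make it acceptable, and this vertex-deletion problem may be
hard. We show that, above a small absolute constant, there is no other
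obstacle.

\section{Our Contributions}
We treat strict and soft constraints together. A \emph{penalty} is a
function $\pi \colon 2^V \to [0,\infty]$ that vanishes on sets of size
at most $1$ and satisfies $\pi(A \cup B) \geq \pi(A) + \pi(B)$ for
disjoint $A$ and $B$. In particular, $\pi$ is monotone. The cost of a
clustering $\cee$ is the cost of its pairs plus
$\pi(\cee) = \sum_{C \in \cee}\pi(C)$. A hereditary family $\eff$
containing all singletons corresponds to the penalty that is $0$ on
$\eff$ and $\infty$ elsewhere. The soft size bound of~\cite{PM} is the
penalty $(\sizeof{C}-K-1)_+\sum_{v \in C}\mu_v$, where
$t_+ = \max\{t,0\}$.

In the \emph{repair problem} for $\pi$ we are given vertex weights
$a \geq 0$, and we seek a set $S$ minimizing
$a(V \setminus S) + \pi(S)$. An \emph{$\alpha$-repair oracle} is an
$\alpha$-approximation algorithm for this problem. For a hereditary
family, repair is just weighted vertex deletion.

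Our main result, Theorem~\ref{thm:main}, is a deterministic
polynomial-time algorithm that turns any $\alpha$-repair oracle into
\begin{itemize}
\item a $(\max\{\alpha,13/6\}+\eps)$-approximation for all weights
  satisfying \eqref{eq:weights}, and
\item a $(\max\{\alpha,2\}+\eps)$-approximation for cluster deletion.
\end{itemize}
Apart from the oracle, it needs only to evaluate $\pi$. In particular,
the constraint need not have a good linear relaxation.
Theorem~\ref{thm:converse} is a converse: for classes of constraints
that allow vertices to be duplicated and unconstrained vertices to be
added, clustering is at least as hard as repair. For example, if
clusters must avoid listed sets of at most $r$ vertices, with
$r \geq 3$, then the approximation threshold is exactly $r$ under the
Unique Games Conjecture.

Table~\ref{tab:ratios} lists some consequences. In the first two rows,
repair is solved by trying each value of $\sizeof{S}$ and sorting. The
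next three use weighted matroid intersection, minimum knapsack, and
feedback vertex set~\cite{BBF}. The last row follows from
Lemma~\ref{lem:lr}. No constraint is ever violated.
\begin{table}[h]
  \centering\small
  \begin{tabular}{l|c|c|c}
    Constraint on each cluster & $\alpha$ & Weights \eqref{eq:weights} & Cluster deletion \\\hline
    vertex-dependent size bounds & $1$ & $13/6$ & $2^\star$ \\
    soft size bound, arbitrary $\mu_v$ & $1$ & $13/6$ & $2^\star$ \\
    independent in two matroids & $1$ & $13/6$ & $2^\star$ \\
    knapsack & $\leq 2$ & $13/6$ & $2^\star$ \\
    acyclic in a second graph & $2$ & $13/6$ & $2^\star$ \\\hline
    any one of these, together with & & & \\
    forbidden sets of size $\leq r$, $r \geq 3$ & $r$ & $r^\star$ & $r^\star$
  \end{tabular}
  \vspace{0.1in}
  \caption{Approximation ratios, up to an additive $\eps$. Starred
    ratios are optimal under the Unique Games Conjecture.}
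  \label{tab:ratios}
\end{table}

One gap remains. We have not been able to replace $13/6$ by the lower
bound $2$, and in their special cases the algorithms of~\cite{CX2,Ma}
have better ratios than ours. On the other hand,
Proposition~\ref{prop:mirror} shows that some bound on the positive
weights is needed, which addresses the question from~\cite{PM}.

The main difficulty is to keep the losses from multiplying. If we
repair the clusters of an approximate solution, or sample repaired
clusters from a fractional one, then the factor $\alpha$ is applied on
top of the loss from clustering. We avoid this in three steps. First,
inside a single region we obtain a guarantee that is an affine function
of the unknown optimal clustering. It charges a positive error at the
rate $\max\{\alpha,2\}$, but a negative error at a rate of at most
$4/3$. Second, for any metric on $V$, we grow regions whose boundaries
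are paid for entirely by the slack in this guarantee. Third, a
cutting-plane search finds a suitable metric. As proposed
in~\cite{PM}, the constraint is never written into a linear program.

Several ingredients come from earlier work. Region growing and charging
to triples go back to~\cite{CGW,ACN}, and the deterministic choice of
pivot to~\cite{VZW}. Cao and Xu~\cite{CX2} also pay for ball cuts with
the surplus on long pairs. Weak regularity~\cite{FK} was used for the
cluster LP in~\cite{GS}. Our search is a form of the round-or-cut
method~\cite{CFLP}, and Lemma~\ref{lem:lr} is a local-ratio
argument~\cite{BE}. The converse adapts the reduction from vertex cover
in~\cite{Adriaens,AKV,CX1}.

\section{A Repair Algorithm for One Region}\label{sec:region}
The letter $e$ denotes an unordered pair of distinct vertices, which we
also write as $uv$. The \emph{vector} of a clustering has $z_e = 1$ if
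$e$ is separated and $z_e = 0$ otherwise. We work under the following
hypotheses.
\begin{assumption}\label{asu}
  Every pair has weights $w^+_e \geq 0$ and $w^-_e \in [0,\infty]$
  satisfying \eqref{eq:weights}. We can evaluate the penalty $\pi$, and
  we have an $\alpha$-repair oracle for it.
\end{assumption}
To \emph{repair $R$ with weights $a$} means to call the oracle with
weights $(a_v)_+$ on $R$ and $0$ elsewhere, and then to discard the
vertices of weight $0$ from its answer. Since $\pi$ is monotone, this
does not hurt the guarantee.
\begin{lemma}\label{lem:lr}
  Suppose we are given a list of sets $T$ with
  $2 \leq \sizeof{T} \leq r$, each with a price $g_T \in [0,\infty]$.
  An $\alpha$-repair oracle for $\pi$ yields a
  $\max\{\alpha,r\}$-repair oracle for the penalty
  $\pi'(C) = \pi(C) + \sum_{T \subset C} g_T$.
\end{lemma}
\begin{proof}
  Greedily choose maximal values $\lambda_T \in [0,g_T]$ such that
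  $a'_v = a_v - \sum_{T \ni v}\lambda_T$ is nonnegative for every $v$.
  Repair $V$ with weights $a'$, obtaining $S$. Since $a' > 0$ on $S$,
  maximality gives $\lambda_T = g_T$ for all $T \subset S$. Hence, for
  every set $C$,
  \begin{align*}
    a(V \setminus S) + \pi'(S) &\leq a'(V \setminus S) + \pi(S) + r\textstyle\sum_T \lambda_T, \\
    a(V \setminus C) + \pi'(C) &\geq a'(V \setminus C) + \pi(C) + \textstyle\sum_T \lambda_T.
  \end{align*}
  The claim follows from the guarantee of the oracle.
\end{proof}
We use the lemma to move the excess weights $w^+_e + w^-_e - 1$ into
the penalty. From now on, therefore, the two weights of $e$ are
$p_e = w^+_e$ and $q_e = 1-p_e$, and we have a $\rho$-repair oracle,
where $\rho \geq \max\{\alpha,2\}$ is a fixed rational number. Put
\[ L_e(x) = p_ex_e + q_e(1-x_e), \qquad L(x) = \sum_e L_e(x), \]
so that a clustering $\cee$ with vector $z$ costs $L(z) + \pi(\cee)$.

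Let $c = \rho^2/(\rho^2-1)$, and note that $1 < c \leq 4/3$. Given a
set $H$ of pairs, which will later be the short pairs of a metric,
define
\[
  \psi_e(t) = \begin{cases} \rho p_e t + c q_e(1-t), & e \in H, \\ p_e + c q_e(1-t), & e \notin H, \end{cases}
  \qquad
  b_e = \begin{cases} q_e, & e \in H, \\ 1, & e \notin H. \end{cases}
\]
For the rest of this section we fix a region $N \subset V$ with $n$
vertices, and all sums over pairs are taken inside $N$. Given an
accuracy $\delta \in (0,1]$, set
\[ \tau = \frac{\delta}{4\rho}, \qquad \gamma = \frac{\delta\tau^2}{400\rho^2}, \qquad \zeta = \frac{\delta\gamma}{2\rho+2}. \]

We regard a function $A$ on pairs as a symmetric matrix with zero
diagonal, and write $A(S,T) = \sum_{u \in S, v \in T}A_{uv}$. Given a
partition of $N$ into \emph{cells}, let $\bar A$ be obtained by
averaging $A$ over each product of two cells. For $A$ with entries in
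$[0,1]$ and $\xi > 0$, the weak regularity lemma~\cite{FK} provides a
partition, with a number of cells bounded in terms of $\xi$, such that
$\sizeof{A(S,T) - \bar A(S,T)} \leq \xi n^2$ for all $S,T$. It can be
found deterministically in polynomial time~\cite{AN}. Refining the
partition at most doubles the error.

Let $P$ agree with $p$ on $H$ and vanish elsewhere. We fix cells with
error $\xi = \zeta^2/4$ for both $P$ and $q$. Then for every family
$\mathcal{S}$ of disjoint subsets of $N$,
\begin{equation}\label{eq:reg}
  \Bigl\lvert \sum_{S \in \mathcal{S}} \bigl(A(S,S) - \bar A(S,S)\bigr) \Bigr\rvert \leq \zeta n^2
  \qquad (A \in \{P,q\}).
\end{equation}
Indeed, at most $2/\zeta$ of the sets have size at least $\zeta n/2$,
and the others satisfy $\sum \sizeof{S}^2 \leq \zeta n^2/2$.

Algorithm~\ref{alg:region} uses the degrees
$d^+_v = \sum_{u \in N} P_{uv}$ and $d^-_v = \sum_{u \in N} q_{uv}$.
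Given a linear order on the cells, let $o_{uv}$ be $2$, $1$, or $0$
according as the cell of $u$ precedes, equals, or follows the cell of
$v$. Finally, let
\[ G(S) = \binom{\sizeof{S}}{2} - \bar q(S,S) - \pi(S). \]
With $q$ in place of $\bar q$, this would be exactly the amount saved
by making $S$ a cluster instead of leaving its vertices as singletons.
\begin{algorithm}
\caption{Cluster a region $N$, given $H$ and $\delta$.}
\label{alg:region}
\begin{algorithmic}
\STATE{If $n \leq 2/(\delta\gamma)$, return an optimal clustering of $N$, found exhaustively.}
\FORALL{orders on the cells and families $\mathcal{R}$ of disjoint nonempty unions of cells}
\FORALL{$R \in \mathcal{R}$}
\STATE{For $t = 0,\dots,n$, repair $R$ with weights $a_u = t - \sum_{v \in R} o_{uv}\bar q_{uv}$.}
\STATE{Let $S_R$ maximize $G$ among the resulting sets.}
\ENDFOR
\STATE{Record the clustering consisting of the sets $S_R$ and singletons.}
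\ENDFOR
\STATE{Let $X = \{v \in N \st d^+_v < d^-_v\}$.}
\STATE{Repair $N \setminus X$ with weights $a_v = d^+_v - d^-_v + \tau n$, obtaining $S$.}
\STATE{Record the clustering consisting of $S$ and singletons.}
\STATE{Return the cheapest recorded clustering.}
\end{algorithmic}
\end{algorithm}

For the analysis, we view a clustering $\cee$ of $N$ at the resolution
of the cells. Let $y^C_u$ be the fraction of the cell of $u$ that lies
in the cluster $C$, and put
\[ \hat z_{uv} = 1 - \sum_{C \in \cee} y^C_u y^C_v, \qquad R_C = \{u \in N \st y^C_u > 1 - 1/\rho\}. \]
The sets $R_C$ are unions of cells, and they are disjoint because
$\rho \geq 2$. For $u \in R_C$, let $s_u = 1 - \rho(1-y^C_u) \in (0,1]$.
This is the fraction of the cell that would survive if we deleted
$\rho$ times as much of it as $C$ does.
\begin{lemma}\label{lem:pair}
  If $u$ and $v$ lie in the same set $R_C$, then
  \[ 1 - s_us_v \leq \rho\hat z_{uv} \quad\text{and}\quad 2\min\{s_u,s_v\} - s_us_v \leq c(1-\hat z_{uv}). \]
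  Otherwise, $1 \leq \rho\hat z_{uv}$.
\end{lemma}
\begin{proof}
  For every cluster $C$ we have
  \begin{equation}\label{eq:two}
    y^C_uy^C_v \leq 1 - \hat z_{uv} \leq y^C_uy^C_v + (1-y^C_u)(1-y^C_v).
  \end{equation}
  Suppose that $u,v \in R_C$ and $s_u \geq s_v$. Write $i = 1-s_u$ and
  $j = 1-s_v$. The upper bound in \eqref{eq:two} gives
  $\rho\hat z_{uv} \geq i + j - 2ij/\rho \geq i+j-ij = 1 - s_us_v$. The
  lower bound gives
  \[ 1 - \hat z_{uv} \geq (1 - j/\rho)^2 = (1-j^2)/c + (j - 1/\rho)^2, \]
  while $2s_v - s_us_v \leq 2s_v - s_v^2 = 1-j^2$.

  If one of the vertices, say $u$, lies in no set $R_C$, then
  $1 - \hat z_{uv} \leq \max_C y^C_u \leq 1 - 1/\rho$. If $u \in R_C$
  and $v \in R_{C'}$ with $C' \neq C$, then $y^C_u > 1/2 > y^C_v$, and
  \eqref{eq:two} gives $1 - \hat z_{uv} \leq 1/2 \leq 1-1/\rho$.
\end{proof}
\begin{lemma}\label{lem:region}
  Let $\aaa$ be the output of Algorithm~\ref{alg:region}. For every
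  clustering $\cee$ of $N$, with vector $z$,
  \[ \cost(\aaa) \leq \sum_e \psi_e(z_e) + \rho\pi(\cee) + \delta\Delta,
     \quad\text{where}\quad \Delta = \pi(\cee) + \sum_e (z_e + b_e). \]
\end{lemma}
\begin{proof}
  Since $L_e(z) \leq \psi_e(z_e)$, the claim holds when $\aaa$ is
  optimal. We may therefore assume that $n > 2/(\delta\gamma)$, and
  also that $\pi(\cee)$ is finite. There are two cases, according to
  whether we can afford an error proportional to $n^2$.

  \caze{1}{$\Delta \geq \gamma n^2$.} Consider the iteration in which
  $\mathcal{R}$ consists of the nonempty sets $R_C$, and their cells are
  ordered by nondecreasing $s$. Fix $R = R_C$. Let
  $\sigma = \sum_{u \in R}s_u$, let $t$ be an integer nearest to
  $\sigma$, and let $S$ be the set obtained for this value of $t$.

  Since $o_{uv} + o_{vu} = 2$, we have
  $\bar q(S,S) \leq \sum_{u \in S}\sum_{v \in R}o_{uv}\bar q_{uv}$.
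  Together with $\sizeof{S}^2/2 \geq t\sizeof{S} - t^2/2$, this gives
  \[ G(S) \geq a(S) - \pi(S) - t^2/2 - \sizeof{R}/2. \]
  Let $R^+ = \{u \in R \st a_u > 0\}$. The weights $a$ are constant on
  cells, so comparing the answer of the oracle with $C$ yields
  \begin{align*}
    a(S) - \pi(S) &\geq a(R^+) - \rho\, a(R^+ \setminus C) - \rho\pi(C) \\
    &= \sum_{u \in R^+}a_us_u - \rho\pi(C) \;\geq\; \sum_{u \in R}a_us_u - \rho\pi(C).
  \end{align*}
  By the choice of the order, and because $s$ is constant on cells,
  \[ \sum_{u \in R}a_us_u = t\sigma - 2\sum_{uv \subset R}q_{uv}\min\{s_u,s_v\}. \]
  Also $t\sigma - t^2/2 \geq \sigma^2/2 - 1/8 \geq \sum_{uv \subset R}s_us_v - 1/8$.
  It follows that
  \[ G(S_R) \geq \sum_{uv \subset R}\bigl(s_us_v - 2q_{uv}\min\{s_u,s_v\}\bigr) - \rho\pi(C) - \sizeof{R}. \]

  By \eqref{eq:reg}, the recorded clustering costs at most
  $\sum_e p_e - \sum_R G(S_R) + \zeta n^2$. Substitute the bound on
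  $G(S_R)$. A pair $e = uv$ inside some $R$ then contributes
  \[ p_e(1-s_us_v) + q_e\bigl(2\min\{s_u,s_v\} - s_us_v\bigr), \]
  and every other pair contributes $p_e$. By Lemma~\ref{lem:pair}, each
  contribution is at most $\psi_e(\hat z_e)$. Thus
  \[ \cost(\aaa) \leq \sum_e \psi_e(\hat z_e) + \rho\pi(\cee) + n + \zeta n^2. \]
  For $A \in \{P,q\}$ we have
  \[ \sum_{C \in \cee} A(C,C) = 2\sum_e A_e(1-z_e), \qquad \sum_{C \in \cee} \bar A(C,C) = 2\sum_e A_e(1-\hat z_e). \]
  Hence, by \eqref{eq:reg}, replacing $\hat z$ by $z$ changes
  $\sum_e\psi_e$ by at most $(\rho+c)\zeta n^2/2 \leq \rho\zeta n^2$.
  The total error is at most
  $n + (\rho+1)\zeta n^2 \leq \delta\gamma n^2 \leq \delta\Delta$.

  \smallskip
  \caze{2}{$\Delta < \gamma n^2$.} Here we use the last recorded
  clustering. Let $C$ be a largest cluster of $\cee$, and put
  $D = N \setminus C$ and $D' = N \setminus (X \cup S)$. We first show
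  that $D$, $X$, and $D'$ are small.

  Every vertex is separated by $\cee$ from at least $\sizeof{D}$
  others, so $\sizeof{D} \leq 2\Delta/n$. For $v \in X$ we have
  $\sum_u b_{uv} = n-1-d^+_v$ and $\sum_u b_{uv} \geq d^-_v > d^+_v$.
  This sum is therefore at least $(n-1)/2 \geq n/4$, and so
  $\sizeof{X} \leq 8\Delta/n$. The oracle guarantees that
  \begin{equation}\label{eq:oracle}
    a(D') + \pi(S) \leq \rho\, a(D \setminus X) + \rho\pi(C).
  \end{equation}
  Since $\tau n \leq a_v \leq 2n$ on $N \setminus X$, we get
  $\sizeof{D'} \leq 5\rho\Delta/(\tau n)$. Consequently,
  \begin{equation}\label{eq:small}
    \sizeof{X \cup D'}^2 + \rho\sizeof{D}^2 \leq \frac{200\rho^2\Delta^2}{\tau^2n^2} \leq \frac{\delta\Delta}{2}.
  \end{equation}

  Let $B = \sum_e b_e = \sum_e q_e + \sum_{e \notin H}p_e$. The
  recorded clustering pays $p_e$ for the pairs meeting $X \cup D'$ and
  $q_e$ for the others. Therefore
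  \begin{align*}
    \cost(\aaa) &\leq B + \sum_{v \in X \cup D'}(d^+_v - d^-_v) + \pi(S) + \sizeof{X \cup D'}^2 \\
    &\leq B + \sum_{v \in D}(\rho d^+_v - d^-_v) + \rho\tau n\sizeof{D} + \rho\pi(C) + \sizeof{X \cup D'}^2.
  \end{align*}
  For the second line we applied \eqref{eq:oracle} and dropped the
  terms with $v \in X \setminus D$, which are negative. On the other
  hand, $\cee$ separates $D$ from $C$ and keeps $C$ together, so
  \[ \sum_e \psi_e(z_e) \geq B + \sum_{v \in D}(\rho d^+_v - d^-_v) - \rho\sizeof{D}^2. \]
  The claim now follows from \eqref{eq:small} and
  $\rho\tau n\sizeof{D} \leq \delta\Delta/2$.
\end{proof}

\section{A Region-Growing Algorithm}\label{sec:grow}
We treat two settings at once. In the \emph{general setting},
$\rho \geq 13/6$, and $M$ is the polytope of vectors $x$ with
$0 \leq x_e \leq 1$ that satisfy the triangle inequality. In the
\emph{deletion setting}, the instance is one of cluster deletion,
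$\rho \geq 2$, and we also require that $x_e = 1$ whenever $p_e = 0$.
In both settings $M$ contains the vector of every clustering of finite
cost. We set $x_{uu} = 0$.

Fix $x \in M$ and parameters $\eta \in (0,1/2]$ and $\theta \geq 0$.
Let
\[ \tilde x_e = \min\Bigl\{1,\ \frac{x_e}{1-\eta}\Bigr\}, \qquad H = \{e \st \tilde x_e < 1/\rho\}. \]
The vector $\tilde x$ also satisfies the triangle inequality. We give
each pair the budget
\[ \beta_e = \rho\bigl(p_e\tilde x_e + q_e(1-x_e)\bigr) \leq \frac{\rho}{1-\eta}L_e(x). \]
Its \emph{surplus} is $\inn_e = \beta_e - \psi_e(x_e)$ if it ends up
inside a region, and $\out_e = \beta_e - p_e$ if it ends up between
two regions. For $N \subset U \subset V$, let
\[
  \Phi(N) = \sum_{e \subset N}\inn_e + \sum_{\substack{e \subset U \\ \sizeof{e \cap N} = 1}}\out_e,
  \qquad
  \Psi(N) = \frac{2}{\eta}\sum_{\substack{e \subset U \\ e \cap N \neq \emptyset}}L_e(x) - \sum_{e \subset N}x_e.
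\]
A \emph{ball} with pivot $u \in U$ is a set
$\{v \in U \st \tilde x_{uv} < r\}$ with $1/\rho < r < 1$. There are at
most $\sizeof{U}^2$ distinct balls.
\begin{algorithm}
\caption{Divide $V$ into regions, given $x \in M$.}
\label{alg:grow}
\begin{algorithmic}
\STATE{Set $U = V$.}
\WHILE{$U \neq \emptyset$}
\STATE{Choose a ball $N \subset U$ maximizing $\Phi(N) + \theta\Psi(N)$.}
\STATE{Make $N$ a region, and remove it from $U$.}
\ENDWHILE
\end{algorithmic}
\end{algorithm}
\begin{lemma}\label{lem:grow}
  Let $I$ be the set of pairs lying inside the regions produced by
  Algorithm~\ref{alg:grow}. In either setting,
  \[ \sum_{e \in I}\bigl(\psi_e(x_e) + \theta x_e\bigr) + \sum_{e \notin I}p_e
     \leq \Bigl(\frac{\rho}{1-\eta} + \frac{2\theta}{\eta}\Bigr)L(x). \]
\end{lemma}
\begin{proof}
  Each pair is counted in exactly one iteration, namely the first in
  which it meets the chosen ball. It thus suffices to show that every
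  iteration has $\Phi(N) + \theta\Psi(N) \geq 0$. Take the radius
  uniformly at random in $(1/\rho,1)$. We show that the expectations of
  $\Phi$ and of $\Psi$, summed over all pivots in $U$, are both
  nonnegative. Put $\kappa = \rho - 1$ and
  \[ f_e = (\rho\tilde x_e - 1)_+/\kappa \in [0,1], \]
  so that $f_{uv}$ is the probability that the ball with pivot $u$
  misses $v$.

  \textbf{The surplus of a pair.} For $e \in H$, the definitions give
  \begin{equation}\label{eq:short}
    f_e = 0, \qquad \inn_e \geq 0, \qquad \out_e \geq \rho\tilde x_e - 1.
  \end{equation}
  For $e \notin H$, we claim that
  \begin{equation}\label{eq:long}
    \inn_e \geq f_e(1-\kappa f_e)_+, \qquad \out_e \geq \kappa f_e(1-f_e).
  \end{equation}
  Write $f = f_e$. We have $\rho\tilde x_e - 1 = \kappa f$ and
  $\rho(1-x_e) \geq \rho(1-\tilde x_e) = \kappa(1-f)$. Therefore
  \[ \out_e \geq p_e\kappa f + q_e\kappa(1-f), \qquad \inn_e \geq p_e\kappa f + q_e\lambda(1-f), \]
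  where $\lambda = \kappa(1-c/\rho) = \rho - 2 + 1/(\rho+1) > 0$. The
  bound on $\out_e$ follows at once.

  In the deletion setting, either $p_e = 1$ or $f = 1$, and the bound
  on $\inn_e$ follows from $\kappa \geq 1$. In the general setting it
  remains to check that $\lambda(1-f) \geq f(1-\kappa f)$. Both
  $\kappa$ and $\lambda$ increase with $\rho$, so we may take
  $\rho = 13/6$, where $\kappa = 7/6$ and $\lambda = 55/114$. The
  inequality then reads $133f^2 - 169f + 55 \geq 0$, and it holds
  because $169^2 = 28561 < 29260 = 4\cdot133\cdot55$.

  \textbf{The expectation of $\Phi$.} A pair containing the pivot has
  nonnegative surplus, since it is never cut if it lies in $H$. We
  group the other terms by triples of vertices. Let $e_1,e_2,e_3$ be
  the pairs of a triple, indexed so that
  $\tilde x_1 \leq \tilde x_2 \leq \tilde x_3$. When the pivot is the
  vertex opposite $e_i$, and $\{i,j,k\} = \{1,2,3\}$, the pair $e_i$
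  lies inside the ball with probability $1-\max\{f_j,f_k\}$ and is cut
  with probability $\sizeof{f_j-f_k}$.

  A negative term can arise only when a pair of $H$ is cut. There are
  no such terms if none or all of the three pairs lie in $H$. If
  exactly $e_1$ and $e_2$ lie in $H$, then \eqref{eq:short},
  \eqref{eq:long}, and $\tilde x_1 + \tilde x_2 \geq \tilde x_3$ show
  that the triple contributes at least
  \[ (\rho\tilde x_1 + \rho\tilde x_2 - 2)f_3 + \inn_3 \geq (\kappa f_3 - 1)f_3 + \inn_3 \geq 0. \]
  Finally, suppose that only $e_1$ lies in $H$. Then
  $\rho\tilde x_1 \geq \rho(\tilde x_3 - \tilde x_2) = \kappa(f_3-f_2)$,
  and $0 \leq f_3 - f_2 \leq f_3(1-f_2)$. The expected loss on $e_1$ is
  therefore at most
  \begin{align*}
    (1 - \kappa f_3 + \kappa f_2)(f_3-f_2)
    &\leq \bigl((1-\kappa f_3)_+ + \kappa f_2\bigr)f_3(1-f_2) \\
    &\leq (1-f_2)\,\inn_3 + f_3\,\out_2.
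  \end{align*}
  The last two terms are part of the contribution of the same triple,
  so its total is nonnegative.

  \textbf{The expectation of $\Psi$.} If $f_e < 1$, then
  $x_e < 1-\eta$, and so
  $L_e(x) \geq \min\{x_e,1-x_e\} \geq \eta x_e$. This handles the pairs
  containing the pivot. Now let $u$ be the pivot, and let $vw$ be a
  pair not containing it. By the triangle inequality, the expected
  contribution of $vw$ to $\sum_{e \subset N}x_e$ is at most
  \[ \min\{1-f_{uv},1-f_{uw}\}(x_{uv}+x_{uw})
     \leq \frac{(1-f_{uw})L_{uv}(x) + (1-f_{uv})L_{uw}(x)}{\eta}. \]
  The pair $uv$ meets the ball with pivot $w$ with probability at least
  $1-f_{uw}$, so we charge the first term to that pair and that pivot.
  The second term is treated symmetrically. Each combination of a pair
  and an outside pivot is charged twice, once from each endpoint of the
  pair, and the factor $2/\eta$ in $\Psi$ covers both charges.
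\end{proof}
\begin{theorem}\label{thm:main}
  Fix $\alpha \geq 1$ and $\eps > 0$. Under Assumption~\ref{asu}, a
  clustering of cost at most $(\max\{\alpha,13/6\}+\eps)\opt$ can be
  found deterministically in polynomial time, with polynomially many
  oracle calls. For cluster-deletion instances, the cost is at most
  $(\max\{\alpha,2\}+\eps)\opt$.
\end{theorem}
\begin{proof}
  We may assume that $\alpha$ and $\eps$ are rational and that
  $\eps \leq 1$. Let $\rho$ be the relevant maximum. It suffices to
  achieve ratio $\rho + 3\eps$. Choose $\eta$, and then
  $\delta \leq \eps$, so small that with $\theta = (2\rho+1)\delta$ we
  have
  \[ \frac{\rho}{1-\eta} + \frac{2\theta}{\eta} + \delta \leq \rho + \eps. \]

  Let $\cee^*$ be an optimal clustering, with vector $z^*$. If
  $L(z^*) < 1/2$, then $z^*_e = 0$ exactly when $p_e > 1/2$, so
  $\cee^*$ consists of the components of the graph formed by these
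  pairs. We include that clustering among our candidates, and may
  assume from now on that $\opt \geq 1/2$.

  \textbf{Rounding one metric.} Given $x \in M$, run
  Algorithm~\ref{alg:grow}, and then run Algorithm~\ref{alg:region} on
  each region. Call the resulting clustering $\aaa_x$, and define the
  affine function
  \[ \ell_x(z) = \sum_{e \in I}\bigl(\psi_e(z_e) + \delta z_e + \delta b_e\bigr) + \sum_{e \notin I}p_e. \]
  Apply Lemma~\ref{lem:region} to the restriction of $\cee^*$ to each
  region. By superadditivity, these restrictions have total penalty at
  most $\pi(\cee^*)$. Hence
  \[ \cost(\aaa_x) \leq \ell_x(z^*) + (\rho+\delta)\pi(\cee^*). \]
  We also have $b_e \leq 2\rho x_e + L_e(x)$ for every pair: if
  $e \in H$ then $q_e \leq x_e + q_e(1-x_e)$, and otherwise
  $x_e \geq 1/(2\rho)$. Lemma~\ref{lem:grow} therefore gives
  $\ell_x(x) \leq (\rho+\eps)L(x)$. Thus the affine function
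  $h_x = \ell_x - (\rho+\eps)L$, which is known to the algorithm,
  satisfies
  \begin{equation}\label{eq:cut}
    h_x(x) \leq 0 \qquad\text{and}\qquad \cost(\aaa_x) \leq (\rho+\eps)\opt + h_x(z^*).
  \end{equation}

  \textbf{Searching for the metric.} Run the ellipsoid
  method~\cite{GLS} on the $m$ coordinates that are not fixed in the
  definition of $M$, starting from a ball containing $[0,1]^m$. If the
  current center $x$ lies outside $M$, cut with a violated inequality.
  Otherwise, add $\aaa_x$ to the candidates and keep the halfspace
  $\{z \st h_x(z) \geq h_x(x)\}$. If $h_x$ is constant we may stop,
  since then $h_x(z^*) \leq 0$.

  The coefficients of the variables in $h_x$ are at most $2\rho+2$ in
  absolute value. Let $\nu = \eps/((2\rho+2)m)$, and consider the cube
  \[ Z = (1-\nu)z^* + \nu\,[1/2,1]^m. \]
  Since $[1/2,1]^m \subset M$, we have $Z \subset M$. As long as every
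  center $x \in M$ satisfies $h_x(z^*) > \eps$, we have
  $h_x > 0 \geq h_x(x)$ on $Z$, so $Z$ remains inside the ellipsoid.
  But $Z$ has volume $(\nu/2)^m$, so this can last for only
  polynomially many steps. Within that many steps some center has
  $h_x(z^*) \leq \eps \leq 2\eps\opt$. By \eqref{eq:cut}, the cheapest
  candidate costs at most $(\rho+3\eps)\opt$.
\end{proof}
The number of cells in Algorithm~\ref{alg:region} is bounded in terms
of $\alpha$ and $\eps$. These parameters therefore affect only the
constant factor in the running time, and not its exponent. That
constant is very large, and we have made no attempt to reduce it.

\section{Lower Bounds}\label{sec:lower}
Let $\eff$ be a hereditary family on $V$, and let $\varphi$ be a
partial map from a set $V'$ to $V$. The corresponding \emph{blow-up} of
$\eff$ is the hereditary family
$\{S \subset V' \st \varphi(S) \in \eff\}$. It replaces each vertex by
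copies and adds some unconstrained vertices. An $\alpha$-repair oracle
for $\eff$ gives one for each blow-up: add up the weights of the copies
of each vertex, and keep all unconstrained vertices. Closing a class
under blow-ups therefore does not change its repair ratio.
\begin{theorem}\label{thm:converse}
  Consider a class of hereditary families, with polynomial-time
  membership tests, that is closed under blow-ups computable in
  polynomial time. Suppose that clustering subject to these families has
  a $\beta$-approximation on instances where every pair has weights
  $(1,0)$. Then the repair problem for the class has a
  $(\beta+\eps)$-approximation for every $\eps > 0$.
\end{theorem}
\begin{proof}
  Take $\eps \leq 1$, and let $n = \sizeof{V}$. A membership test on
  the support of $a$ detects whether the optimum is $0$. Otherwise,
  guess the largest weight $a^*$ deleted by an optimal solution. Cap
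  the weights at $4(\beta+1)na^*$, and round them up to positive
  multiples of $\eps a^*/n$. The optimum grows by a factor of at most
  $1+\eps$, and no $(\beta+\eps)$-approximate solution deletes a capped
  vertex. We may thus assume that the weights are positive integers
  with polynomially bounded sum $W$. Let $k \leq W$ be the optimum.

  Form the blow-up with $a_v$ copies of each vertex $v$, and with enough
  unconstrained vertices to bring the total to $n'$. Give every pair
  weights $(1,0)$. An optimal repair yields a clustering with one large
  cluster and $k$ singletons, of cost at most $kn'$. Now take a
  $\beta$-approximate clustering, and suppose that its largest cluster
  $C$ misses $j$ vertices. Its cost is at least $jn'/2$, so
  $j \leq 2\beta W$. Its cost is also at least $j(n'-j)$, so
  \[ j \leq \frac{\beta kn'}{n'-2\beta W} \leq (\beta+\eps)k \]
  when $n'$ is a large enough multiple of $W$. The set $\varphi(C)$
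  belongs to $\eff$, and its complement has weight at most $j$.
  Rescaling $\eps$ completes the proof.
\end{proof}
Call the infimum of the constant ratios achievable in polynomial time
the \emph{threshold} of a problem.
\begin{corollary}
  Consider a class as in Theorem~\ref{thm:converse} whose repair
  problem has threshold $\alpha$. If $\alpha \geq 13/6$, then
  constrained correlation clustering has threshold exactly $\alpha$,
  both for unweighted instances and for weights satisfying
  \eqref{eq:weights}. Assuming the Unique Games Conjecture and
  $\mathrm{P} \neq \mathrm{NP}$, constrained cluster deletion has
  threshold exactly $\max\{\alpha,2\}$ for every $\alpha$.
\end{corollary}
\begin{proof}
  Combine Theorems~\ref{thm:main} and~\ref{thm:converse}. The class
  contains the families that allow every set, so the lower bound $2$
  for cluster deletion follows from~\cite{Adriaens,AKV,CX1}.
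\end{proof}
Families defined by forbidden sets of size at most $r$ form such a
class. Their repair problem is vertex cover in hypergraphs of rank $r$,
whose threshold under the same assumptions is $r$~\cite{KR}. This gives
the lower bounds in the last row of Table~\ref{tab:ratios}.

We close with the question from~\cite{PM} about large positive weights.
In \emph{uniform sparsest cut}, one is given a graph on $n$ vertices
with edge capacities, and minimizes
$\partial(S)/(\sizeof{S}(n-\sizeof{S}))$, where $\partial(S)$ is the
capacity leaving $S$.
\begin{proposition}\label{prop:mirror}
  A $\beta$-approximation for clustering with a strict size bound,
  arbitrary $w^+_e$, and all $w^-_e = 1$ yields a $4\beta$-approximation
  for uniform sparsest cut.
\end{proposition}
\begin{proof}
  We may assume that the capacities are integers and that every cut has
  positive capacity. Let $w^+_e$ be $n^2$ times the capacity of $e$.
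  Guess the size $k \leq n/2$ of an optimal set $S$, and bound the
  cluster sizes by $n-k$. The clustering $\{S, V \setminus S\}$ costs at
  most $2n^2\partial(S)$, so a $\beta$-approximate clustering satisfies
  $\sum_C \partial(C) \leq 4\beta\,\partial(S)$. The size bound gives
  $\sum_C \sizeof{C}(n-\sizeof{C}) \geq nk \geq k(n-k)$. Some cluster
  therefore has sparsity at most $4\beta$ times that of $S$.
\end{proof}
A recent preprint~\cite{sparsest} states that uniform sparsest cut is
NP-hard to approximate within every constant factor. Granting that
result, no constant ratio is possible for unbounded positive weights
unless $\mathrm{P} = \mathrm{NP}$, even though repair for a size bound
is trivial.

\begin{thebibliography}{99}
\bibitem{Adriaens} F.~Adriaens, \emph{CKR partitions and lower bounds for constrained correlation clustering and variants}, arXiv:2608.08291.
\bibitem{ACN} N.~Ailon, M.~Charikar, and A.~Newman, \emph{Aggregating inconsistent information: ranking and clustering}, J. ACM \textbf{55} (2008), no.~5.
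\bibitem{AN} N.~Alon and A.~Naor, \emph{Approximating the cut-norm via Grothendieck's inequality}, SIAM J. Comput. \textbf{35} (2006), 787--803.
\bibitem{AKV} S.~Azizeddin, E.~Kipouridis, and N.~Varma, \emph{Constrained correlation clustering: towards optimality}, arXiv:2608.05700.
\bibitem{BBF} V.~Bafna, P.~Berman, and T.~Fujito, \emph{A 2-approximation algorithm for the undirected feedback vertex set problem}, SIAM J. Discrete Math. \textbf{12} (1999), 289--297.
\bibitem{BBC} N.~Bansal, A.~Blum, and S.~Chawla, \emph{Correlation clustering}, Mach. Learn. \textbf{56} (2004), 89--113.
\bibitem{BE} R.~Bar-Yehuda and S.~Even, \emph{A local-ratio theorem for approximating the weighted vertex cover problem}, Ann. Discrete Math. \textbf{25} (1985).
\bibitem{clusterLP} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl, \emph{Understanding the cluster linear program for correlation clustering}, STOC 2024; full version arXiv:2404.17509.
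\bibitem{CX1} Y.~Cao and Y.~Xu, \emph{Cluster deletion is as hard to approximate as vertex cover}, arXiv:2608.04883.
\bibitem{CX2} Y.~Cao and Y.~Xu, \emph{Optimal approximation for constrained correlation clustering via repulsion}, arXiv:2611.04784.
\bibitem{CFLP} R.~Carr, L.~Fleischer, V.~Leung, and C.~Phillips, \emph{Strengthening integrality gaps for capacitated network design and covering problems}, SODA 2000.
\bibitem{CGW} M.~Charikar, V.~Guruswami, and A.~Wirth, \emph{Clustering with qualitative information}, J. Comput. System Sci. \textbf{71} (2005), 360--383.
\bibitem{CMSY} S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev, \emph{Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs}, STOC 2015.
\bibitem{beyond} \emph{Correlation clustering beyond the integrality gap of the cluster LP}, preprint, arXiv:2612.40007.
\bibitem{DEFI} E.~Demaine, D.~Emanuel, A.~Fiat, and N.~Immorlica, \emph{Correlation clustering in general weighted graphs}, Theoret. Comput. Sci. \textbf{361} (2006), 172--187.
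\bibitem{FK} A.~Frieze and R.~Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica \textbf{19} (1999), 175--220.
\bibitem{GS} D.~Garc\'ia-Soriano and A.~Schohn, \emph{Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering}, arXiv:2607.27829.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric algorithms and combinatorial optimization}, Springer, 1988.
\bibitem{KR} S.~Khot and O.~Regev, \emph{Vertex cover might be hard to approximate to within $2-\eps$}, J. Comput. System Sci. \textbf{74} (2008), 335--349.
\bibitem{Ma} C.~Ma, G.~Chen, Y.~Chen, G.~Lin, J.~Ma, and L.~Wang, \emph{Improved approximation algorithms for capacitated cluster editing}, arXiv:2611.05916.
\bibitem{sparsest} OpenAI, \emph{Constant-factor hardness of uniform sparsest cut}, preprint, September 2026, \texttt{github.com/openai/math}.
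\bibitem{PM} G.~J.~Puleo and O.~Milenkovic, \emph{Correlation clustering with constrained cluster sizes and extended weights bounds}, SIAM J. Optim. \textbf{25} (2015), 1857--1872.
\bibitem{VZW} A.~van Zuylen and D.~P.~Williamson, \emph{Deterministic pivoting algorithms for constrained ranking and clustering problems}, Math. Oper. Res. \textbf{34} (2009), 594--620.
\bibitem{VGW} N.~Veldt, D.~F.~Gleich, and A.~Wirth, \emph{A correlation clustering framework for community detection}, WWW 2018, 439--448.
\end{thebibliography}
\end{document}
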